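# Minimax Regret for Online Learning from Noisy Data with Non-Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning from noisy data, the learner sees each example only through repeated noisy measurements. The known $O(\sqrt T)$ regret bounds for this model require an analytic loss, which excludes the hinge loss and the absolute loss. We determine the minimax regret, up to logarithmic factors, for convex Lipschitz losses with a $v$-Hölder gradient, $v\in[0,1]$, under bounded noise. In dimension $d$, with $N$ measurements in expectation and at most $M$ per example, it is
$$\sqrt T+T\sqrt{\min\{d,\sqrt N\}^{1-v}/N}+T\,M^{-(1+v)/2}.$$
For the hinge loss with one measurement per round on average, the minimax regret is $\widetilde\Theta(\min\{\sqrt{dT},T^{3/4}\})$, and it is attained in polynomial time. The main tool is a multilevel estimator of the loss whose realizations are all convex. For convex conditional stochastic optimization with a non-smooth outer function, it lowers the sample complexity from $O(\epsilon^{-4})$ to $\widetilde O(\min\{d\epsilon^{-2},\epsilon^{-4}\})$, which is optimal up to logarithmic factors.

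## 1. Introduction

We study online convex optimization over the Euclidean unit ball $W\subset\mathbb R^d$ with losses of the form
$$f_t(w)=\phi_t(\ell_t(w)),\qquad \ell_t(w)=\mathbb E_{\xi\sim\mathcal D_t}\,\ell(w;\xi)\in\mathbb R^n,\qquad t=1,\dots,T. \tag{1}$$
The convex outer function $\phi_t$ is revealed after the learner plays. The inner map $\ell_t$ is never revealed. The learner can only draw independent *measurements* $\ell(\cdot\,;\xi)$ of it, and the distributions $\mathcal D_t$ are chosen by an adversary.

The basic special case is linear prediction from noisy data:
$$f_t(w)=\phi(\langle x_t,w\rangle-b_t)\qquad\text{or}\qquad f_t(w)=\phi(b_t\langle x_t,w\rangle). \tag{2}$$
Here a measurement is a copy of the example corrupted by zero-mean noise, whose distribution is unknown and may change in every round. Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) introduced this model and showed that one copy per example is not enough. With a random number of copies of constant expectation, they built unbiased gradient estimates from a power series of $\phi'$ and obtained $O(\sqrt T)$ regret for analytic losses.

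Their estimator does not apply to the hinge loss or the absolute loss, and its variance grows exponentially as an analytic approximation of these losses is refined. They left as **an open problem** whether giving up unbiasedness allows more general losses to be handled. The same difficulty arises when the pairs $(\phi_t,\mathcal D_t)$ are i.i.d., a setting called conditional stochastic optimization. There $\widetilde O(\epsilon^{-2})$ measurements suffice for smooth outer functions (Hu et al., 2021). For non-smooth ones, the best bound we know for a polynomial-time method is $O(\epsilon^{-4})$ (Hu et al., 2020b), which corresponds to regret $T^{3/4}$.

**Our main contribution** is to determine the minimax regret of (1), up to logarithmic factors, for every dimension, measurement budget and Hölder exponent $v$ of $\nabla\phi_t$. The case $v=0$ contains all convex Lipschitz losses. With one measurement per round on average, the minimax regret is
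$$\widetilde\Theta\big(\min\{\sqrt{d^{1-v}T},\ T^{(3-v)/4}\}\big).$$
Thus $\sqrt T$ regret is possible for non-smooth losses, at the price of an unavoidable factor $\sqrt d$.

The algorithm behind the first term runs exponential weights on a *convex* surrogate loss, so it can be implemented by log-concave sampling. It refines its estimate of an example only while the loss looks affine under the current weights. Once the loss is visibly curved, the gain from playing the mean of the weights pays for the remaining measurement error.

We also show that the number of copies must sometimes be large. Under any fixed cap on the number of copies per example, the regret for the absolute loss is linear in $T$.

## 2. Related Work

Cesa-Bianchi et al. (2010) allow noise of bounded variance and also treat kernels. We assume bounded noise and do not treat nonlinear feature maps of the noisy input. In the related model of limited attribute observation, Hazan and Koren (2012) handle support vector regression by analytic approximation, and Bullins et al. (2016) prove limits on the attainable precision for the hinge and absolute losses.

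For convex conditional stochastic optimization with a Lipschitz outer function, sample average approximation uses $\widetilde O(d\epsilon^{-4})$ samples (Hu et al., 2020a). Biased stochastic gradient descent uses $O(\epsilon^{-4})$ (Hu et al., 2020b). The latter paper has a matching lower bound for an abstract biased gradient oracle, which does not constrain algorithms that see the individual measurements. Lan and Zhou (2021) obtain $O(\epsilon^{-4})$ for three-stage stochastic programs. Wang and Yang (2025) study finitely many contexts that can be revisited, with upper and lower bounds that grow with the number of contexts.

We use multilevel Monte Carlo (Giles, 2015) in the randomized form of Rhee and Glynn (2015) and Blanchet and Glynn (2015). Hu et al. (2021) analyze multilevel gradient methods, and Theorem 2 below is a routine online version of their calculation. Multilevel estimates of function values have been used in sample average approximation (Sinha and Chakrabarty, 2024), but such estimates are differences of convex functions. Giles and Haji-Ali (2019) choose the number of inner samples adaptively in order to estimate a tail probability.

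Our main algorithm has several other known ingredients. Continuous exponential weights and its implementation by sampling appear in Kalai and Vempala (2002) and Hazan et al. (2007). Surrogates adapted to the current weights are central to bandit convex optimization (Bubeck et al., 2017). Yan et al. (2019) confine the dual variable of $\phi(\ell(w))$ to a ball around a best response, with a radius given by the Hölder continuity of $\nabla\phi$. We use their device, with an estimated center, to reduce the case $v>0$ to the Lipschitz case. The new ingredient is the stopping rule that makes the multilevel estimator convex and cancels its bias. The lower bounds use Assouad's method and moment matching (Lepski et al., 1999; Tian et al., 2017).

## 3. Preliminaries

In round $t$ the environment fixes $(\phi_t,\mathcal D_t)$, possibly depending on earlier rounds. The learner plays $w_t\in W$, sees $\phi_t$, and draws measurements one at a time. It does not observe its loss. The regret is
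$$\mathrm{Reg}=\max_{u\in W}\ \mathbb E\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big).$$
Let $N\ge1$ and $M\in\{1,2,\dots\}\cup\{\infty\}$. An *$(N,M)$-learner* takes, in every environment, at most $N$ measurements in expectation over all rounds and at most $M$ in any one round.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $w^{(i)}$ for a coordinate of $w$, and $\nabla$ for a fixed choice of subgradient. Throughout, $\iota=3+\log_2T$.

**Assumption 1.** The following hold in every round.

1. $\phi_t:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, and $\|\nabla\phi_t(a)-\nabla\phi_t(a')\|\le2\|a-a'\|^v$ for all $a\ne a'$.
2. Every measurement is 1-Lipschitz, and $\|\ell(w;\xi)-\ell_t(w)\|\le1$ for all $w\in W$.
3. Either the measurements are affine, or their coordinates are convex and $\phi_t$ is nondecreasing in each coordinate. The learner can evaluate $\ell(w;\xi)$ and a matrix $J(w;\xi)$ of norm at most 1 whose rows are subgradients of these coordinates.

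**Remark.** For $v=0$, the Hölder condition follows from Lipschitz continuity. Our regret bounds do not depend on $n$.

**Batches.** Fix a round and drop the index $t$ from $\phi_t$ and $f_t$. For $j=0,\dots,K$, *batch $j$* consists of $m_j=2^j$ fresh measurements. Let $c_j$ and $J_j$ be the batch averages of $\ell(w_t;\xi)$ and $J(w_t;\xi)$, and let $c$ and $J$ be their means. Define
$$z_j(w)=c_j+J_j(w-w_t),\qquad z(w)=c+J(w-w_t),\qquad y=\nabla\phi(c),\qquad \beta=50\,m_K^{-(1+v)/2}.$$
For $w\in W$, the error $z_j(w)-z(w)$ is an average of $m_j$ independent centered vectors of norm at most $1+2\cdot2=5$.

Both of our algorithms have $K+1\le\iota$. In each round they draw an independent level $L\in\{-1,0,\dots,K\}$ with
$$\Pr(L\ge j)=q_j:=\min\Big\{1,\frac{N}{\iota Tm_j}\Big\},\qquad 0\le j\le K, \tag{3}$$
and use only batches $j\le L$. A round therefore costs at most $\sum_jq_jm_j\le N/T$ measurements in expectation, and never more than $2^{K+1}-1$.

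We need the following published facts.

**Lemma 1.**

(a) (Pinelis, 1994, Theorem 3.5) An average of $m$ independent centered vectors of norm at most $B$ has norm larger than $s$ with probability at most $2\exp(-ms^2/(2B^2))$.

(b) (Lovász and Vempala, 2007, Section 5) Linear images of log-concave distributions are log-concave. A real log-concave variable $X$ with mean zero and variance $s^2>0$ has density at most $1/s$, and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>as)\le e^{1-a}$ for $a\ge0$.

(c) (Brascamp and Lieb, 1976) A density on $W$ proportional to $\exp(-\frac d2\|w\|^2-U(w))$, with $U$ convex, has covariance at most $I/d$.

(d) (Lovász and Vempala, 2007) If $U$ is convex and $\Lambda$-Lipschitz, the density on $W$ proportional to $e^{-U}$ can be sampled within total variation $\alpha$ using $\mathrm{poly}(d,\Lambda,1/\alpha)$ operations and evaluations of $U$.

The tail bound in (b) gives $\mathbb E|X|^i\le e\,i!\,s^i$. Summing the exponential series,
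$$\mathbb E e^{\lambda X}\le\exp(6\lambda^2s^2)\qquad\text{whenever }|\lambda|s\le1/2. \tag{4}$$

## 4. Main Results

Define
$$\mathcal R=\sqrt T+T\sqrt{\frac{\min\{d,\sqrt N\}^{1-v}}{N}}+\frac{T}{M^{(1+v)/2}}.$$

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that, for all $T,d,N,M$ and $v\in[0,1]$, the minimax regret of $(N,M)$-learners under Assumption 1 lies between $c_0\iota^{-5/2}\mathcal R$ and $C_0\iota^4\mathcal R$.*

Section 4.1 analyzes a gradient method, which suffices in high dimension. Section 4.2 gives the main algorithm. Section 4.3 proves the lower bounds and then Theorem 1.

### 4.1 Multilevel Gradient Descent for High Dimension

> **Algorithm 1: Multilevel gradient descent**
>
> Set $w_1=0$, $V=8\iota\big(1+\sqrt{\iota Tm_K^{1-v}/N}\big)$ and $\eta=1/(V\sqrt T)$. For $t=1,\dots,T$:
>
> 1. Play $w_t$ and draw $L$ from (3).
> 2. Compute $g_j=J_j^\top\nabla\phi(c_j)$ for $0\le j\le L$, and set $g_{-1}=0$.
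> 3. Set $G_t=\sum_{j=0}^L(g_j-g_{j-1})/q_j$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\eta G_t$ onto $W$.

The next lemma collects the properties of a batch. It is proved in Appendix A.

**Lemma 2.** *For all $w\in W$ and $a\in\mathbb R^n$:*

*(a) $\phi(z(w))\le f(w)$ and $\phi(c)=f(w_t)$.*

*(b) $\mathbb E\,\phi(a+z_K(w)-z(w))\le\phi(a)+\beta$.*

*(c) $\|J_j^\top\nabla\phi(c_j)-J^\top y\|\le2\|c_j-c\|^v+\|(J_j-J)^\top y\|$.*

**Theorem 2.** *Under Assumption 1, Algorithm 1 with $0\le K\le\iota-1$ satisfies*
$$\mathrm{Reg}\le8\iota\sqrt T+8\iota^{3/2}T\sqrt{m_K^{1-v}/N}+T\beta .$$

**Remark.** Taking $m_K\approx\sqrt N$ gives $\widetilde O(\sqrt T+TN^{-(1+v)/4})$. This is $\widetilde O(T^{3/4})$ when $v=0$ and $N=T$.

*Proof.* Condition on the past. Averaging over $L$ turns $G_t$ into $g_K$, which is a subgradient of $\phi\circ z_K$ at $w_t$. By Jensen's inequality and Lemma 2(a,b),
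$$\mathbb E\langle G_t,u-w_t\rangle\le\mathbb E\phi(z_K(u))-\mathbb E\phi(c_K)\le f(u)-f(w_t)+\beta .$$
By Lemma 2(c), the $L^2$ norm of $g_j-J^\top y$ is at most $2m_j^{-v/2}+m_j^{-1/2}\le3m_j^{-v/2}$. Hence that of $g_j-g_{j-1}$ is at most $8m_j^{-v/2}$. This also holds for $j=0$, since $\|g_0\|\le1$. Minkowski's inequality and (3) give
$$(\mathbb E\|G_t\|^2)^{1/2}\le\sum_j8m_j^{-v/2}q_j^{-1/2}\le V.$$
The standard bound $\sum_t\langle G_t,w_t-u\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|G_t\|^2$ now yields $\mathrm{Reg}\le V\sqrt T+T\beta$. ∎

### 4.2 Exponential Weights with a Convex Multilevel Estimator

We first explain informally why the usual estimators fall short, taking $v=0$. Near a kink, two batches can have subgradients that differ by a constant, however large the batches are. Level $j$ then contributes variance of order $1/q_j$, which forces Algorithm 1 to stop at $m_K\approx\sqrt N$.

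Function values behave better, because $\phi(z_j(w))-\phi(z_{j-1}(w))$ has order $m_j^{-1/2}$. However, a multilevel sum of these differences is not convex. The resulting exponential weights are not log-concave, and the direct implementation needs a net of size exponential in $d$.

Our estimator uses tangents at all levels but the last, and a full convex function at the last level. If $\phi\circ z_j$ is close to its tangent on most of the current distribution, then the next tangent is also close to it, and refining adds little variance. Otherwise the average of $\phi\circ z_j$ exceeds its value at the mean by more than the measurement error. We can then stop, because the learner plays the mean.

To benefit from $v>0$, we first remove most of the slope of $\phi$. Set
$$j_0=\lceil\log_2d\rceil,\qquad \rho_j=8\sqrt{\iota/m_j},\qquad \kappa=16\sqrt\iota\,d^{-v/2},\qquad \theta_j=50\kappa\rho_j .$$
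From batch $j_0$, define
$$\bar y=\nabla\phi(c_{j_0}),\qquad \psi(a)=\inf_{s\in\mathbb R^n}\big\{\phi(a+s)-\langle\bar y,a+s\rangle+\kappa\|s\|\big\}. \tag{5}$$
In dual terms, $\langle\bar y,\cdot\rangle+\psi$ is obtained from $\phi$ by restricting the dual variable to the ball of radius $\kappa$ around $\bar y$. If $v=0$, then $\psi=\phi-\langle\bar y,\cdot\rangle$. If $n=1$, then $\psi'$ is $\phi'-\bar y$ clipped to $[-\kappa,\kappa]$. The following lemma is proved in Appendix A.

**Lemma 3.** *The function $\psi$ is finite, convex and $\min\{\kappa,2\}$-Lipschitz. Moreover:*

*(a) $\langle\bar y,a\rangle+\psi(a)\le\phi(a)$ for all $a$, with equality at $a=c$ if $\|y-\bar y\|\le\kappa$.*

*(b) If $K>j_0$ and $w\in W$, the expectation of $\psi(z_K(w))$ over batch $K$ is at most $\psi(z(w))+\beta$.*

Set $g_{-1}=0$ and define the slopes
$$g_j=\begin{cases}J_j^\top\nabla\phi(c_j),&0\le j\le j_0,\\ J_{j_0+1}^\top\bar y+J_j^\top\nabla\psi(c_j),&j>j_0.\end{cases} \tag{6}$$
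For $j>j_0$, define the residual
$$r_j(w)=\psi(z_j(w))-\psi(c_j)-\langle J_j^\top\nabla\psi(c_j),w-w_t\rangle . \tag{7}$$
We always have $\|g_j\|\le3$. Each $r_j$ is convex, nonnegative and 4-Lipschitz. Finally, set
$$\nu=2^{16}\iota^{3/2}\sqrt{\frac{T}{d^vN}},\qquad \eta=\frac{\sqrt{d/T}}{8\iota^{3/2}\nu}.$$

> **Algorithm 2: Convex multilevel exponential weights**
>
> For $t=1,\dots,T$:
>
> 1. Let $p_t$ be the density on $W$ proportional to $\exp\big(-\frac d2\|w\|^2-\eta\sum_{s<t}F_s(w)\big)$.
> 2. Play a point $w_t\in W$ within distance $1/T$ of the mean of $p_t$. Draw $L$ from (3).
> 3. For $j_0<j<K$, let $\hat\pi_j$ denote an estimate of $p_t\{w:r_j(w)\ge\theta_j\}$ with error at most $1/50$. Let $j_*$ be the first such $j$ with $\hat\pi_j\ge1/10$, or $j_*=K$ if there is none. Process the batches in order, and stop after batch $\min\{L,j_*\}$.
> 4. Set
> $$G_t=\sum_{j=0}^{\min\{L,j_*\}}\frac{g_j-g_{j-1}}{q_j},\qquad F_t(w)=\langle G_t,w-w_t\rangle+\frac{\mathbf 1\{L\ge j_*\}}{q_{j_*}}\,r_{j_*}(w).$$

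The estimate $\hat\pi_j$ may be randomized, but it uses only $p_t$ and $r_j$. The only nonlinear term of $F_t$ has a nonnegative coefficient. Hence $F_t$ is convex and every $p_t$ is log-concave.

**Theorem 3.** *Suppose that Assumption 1 holds, $N\le Td^{1-v}$, $K>j_0$ and $m_K\le4N/d$. Then Algorithm 2 satisfies*
$$\mathrm{Reg}\le O\big(\iota^4\,T\sqrt{d^{1-v}/N}\big)+T\beta .$$
*The same bound holds for an implementation that uses $\mathrm{poly}(d,n,T)$ operations and evaluations of $\nabla\phi$, $\psi$ and $\nabla\psi$.*

**Remark.** For $N=T\ge d^2$ and $m_K\approx N/d$, the regret is $\widetilde O(\sqrt{d^{1-v}T})$. For $v<1$, this improves on Theorem 2 by the factor $(\sqrt T/d)^{(1-v)/2}$, up to logarithms. We have not optimized constants or logarithmic factors.

*Proof.* The hypotheses give $m_K\le4T$. Hence $K+1\le\iota$, and $\rho_j\ge1/T$ for all $j\le K$.

Fix $u\in W$ and a round $t$, and condition on the past and on $w_t$. For the analysis, draw all $K+1$ batches and run all tests regardless of $L$. Then $L$ is independent of the batches and of $j_*$. Let $\mu$ and $\Sigma$ be the mean and covariance of $p_t$, and write $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$. Lemma 1(c) gives $\|g\|_\Sigma\le\|g\|/\sqrt d$.

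Let $\mathcal E$ be the event that, for every $j\le K$,
$$\max\big\{\|c_j-c\|,\ \|z_j(u)-z(u)\|,\ \|(J_j-J)^\top y\|\big\}\le\rho_j$$
and
$$p_t\{w:\|z_j(w)-z(w)\|>\rho_j\}\le\tfrac1{50}.$$
By Lemma 1(a), each of the three norm bounds fails with probability at most $2e^{-\iota}$. By Fubini's theorem and Markov's inequality, the last bound fails with probability at most $100e^{-\iota}$. Thus $\Pr(\mathcal E^c)\le106\iota/T$. On $\mathcal E$ we also have
$$\|\bar y-y\|\le2\rho_{j_0}^v\le\kappa. \tag{8}$$

Define
$$H_t=-\frac1\eta\ln\int e^{-\eta F_t}\,dp_t,\qquad \Gamma=2\kappa\rho_{j_*}\mathbf 1\{\mathcal E\text{ holds and }j_*<K\}.$$
We use three lemmas, proved in Appendices B–D. The first bounds the bias caused by early stopping by $\Gamma$. The second controls the variance. The third, which relies on the second, shows that the learner recovers the same amount $\Gamma$.

**Lemma 4.** $\mathbb EF_t(u)\le f_t(u)-f_t(w_t)+\mathbb E\Gamma+\beta+16\Pr(\mathcal E^c)$.

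**Lemma 5.** *On $\mathcal E$, we have $\|g_j-g_{j-1}\|_\Sigma\le\nu\sqrt{q_j}$ for $0\le j\le j_*$.*

**Lemma 6.** $\mathbb EH_t\ge\mathbb E\Gamma-12\eta\iota^2\nu^2-3/T-12\iota\Pr(\mathcal E^c)$.

When Lemmas 4 and 6 are combined, $\mathbb E\Gamma$ cancels:
$$f_t(w_t)-f_t(u)\le\mathbb E[H_t-F_t(u)]+12\eta\iota^2\nu^2+\beta+O(\iota^2/T). \tag{9}$$

The quantities $H_t$ telescope to
$$\sum_tH_t=-\frac1\eta\ln\int e^{-\eta\sum_tF_t}\,dp_1.$$
The set $(1-1/T)u+W/T$ lies within distance $2/T$ of $u$ and has $p_1$-mass at least $e^{-d/2}T^{-d}$. Restricting the integral to this set gives
$$\sum_t\big(H_t-F_t(u)\big)\le\frac{d\iota}\eta+\frac2T\sum_t\mathrm{Lip}(F_t).$$
Averaging over $L$ shows that $\mathbb E\,\mathrm{Lip}(F_t)\le6\iota+4$. Summing (9) over $t$, we obtain
$$\mathrm{Reg}\le\frac{d\iota}\eta+12\eta T\iota^2\nu^2+T\beta+O(\iota^2)=O\big(\iota^{5/2}\nu\sqrt{dT}\big)+T\beta .$$
This is the stated bound.

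It remains to implement Steps 2 and 3. Since $q_K\ge d/(4\iota T)$, the function $-\ln p_t$ is convex with Lipschitz constant $\mathrm{poly}(d,T)$. By Lemma 1(a,d), averages of polynomially many approximate samples meet all the tolerances in all rounds with probability at least $1-1/T$. Couple this implementation with the one that replaces every failed estimate by its exact value. Their regrets differ by $O(1)$. The measurement budget is respected in either case. ∎

### 4.3 Lower Bounds

The next theorem shows that each term of $\mathcal R$ is needed, already for linear prediction with noisy labels.

**Theorem 4.** *Let $k=\min\{d,\lfloor\sqrt N\rfloor\}$, and let $h$ be the smallest odd integer with $h\ge\min\{M+1,\log_2T+2\}$. For every $(N,M)$-learner, each of the following holds in some environment of the form (2) that satisfies Assumption 1:*
$$\text{(a) }\ \mathrm{Reg}\ge\sqrt{T/2};\qquad \text{(b) }\ \mathrm{Reg}\ge\frac T{512}\sqrt{\frac{k^{1-v}}N};\qquad \text{(c) }\ \mathrm{Reg}\ge\frac{T}{512\,h^{5/2}M^{(1+v)/2}}.$$
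*In (b) and (c) the examples are i.i.d., and for $v=0$ the loss can be taken to be the absolute loss.*

**Remark.** Since $h\le M+2$, part (c) is linear in $T$ for every fixed $M$. It also shows that, for $v=0$, regret $\widetilde O(\sqrt{dT})$ requires a cap of at least $\widetilde\Omega(T/d)$. This is the size of the largest batch of Algorithm 2.

*Proof.* (a) Take $\phi(a)=a$ and $\ell_t(w)=\varsigma_tw^{(1)}$, with independent uniform signs $\varsigma_t$ and no noise. The learner's expected loss is zero. Hence some fixed sign sequence has regret at least $\mathbb E|\sum_t\varsigma_t|\ge\sqrt{T/2}$, by Khintchine's inequality.

For (b) we use a form of Assouad's lemma, proved in Appendix E.

**Lemma 7.** *Consider i.i.d. environments indexed by $\sigma\in\{\pm1\}^k$, in which every example has a visible type $i\in\{0,\dots,k\}$. Assume the following.*

- *What is revealed about an example before it is measured has a law that does not depend on $\sigma$.*
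- *Given the past, the law of a measurement of type $0$ does not depend on $\sigma$.*
- *Given the past, the law of a measurement of type $i\ge1$ depends on $\sigma$ only through $\sigma_i$. The two possible laws have KL divergence at most $k/(2N)$ in either order.*

*If a learner takes at most $N$ measurements in expectation and outputs $\hat w$, then the average of $\Pr_\sigma(\sigma_i\hat w^{(i)}\le0)$ over $\sigma$ and $1\le i\le k$ is at least $1/4$.*

Parts (b) and (c) share a construction. For $\tau\le1/8$, let $\phi$ have derivative
$$\phi'(a)=\tau^v\max\{-1,\min\{1,a/\tau\}\}.$$
This satisfies Assumption 1, because $\min\{2,s\}\le2s^v$ for $s>0$. We only use that $\phi$ is convex and that $\phi'(a)=\tau^v\operatorname{sign}(a)$ for $|a|\ge\tau$. So the absolute loss also works when $v=0$.

An example is $\ell(w)=w^{(i)}-b$ with $2\tau\le|b|\le1/4$. A measurement replaces $b$ by $\zeta/2$, where $\zeta\in\{\pm1\}$ has mean $2b$. Suppose $b$ is random with $\mathbb E\operatorname{sign}(b)=\gamma\sigma_i$ for some $\gamma>0$. Then $s\mapsto\mathbb E\phi(s-b)$ is convex and has slope $-\gamma\sigma_i\tau^v$ on $[-\tau,\tau]$. Therefore
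$$\mathbb E\phi(s-b)-\mathbb E\phi(\sigma_i\tau-b)\ge\gamma\tau^{1+v}\qquad\text{whenever }\sigma_is\le0. \tag{10}$$

(b) Set $\tau=1/(8\sqrt k)$ and $\gamma=k/(2\sqrt N)\le1/2$. Draw $i$ uniformly from $\{1,\dots,k\}$, and draw $b\in\{\pm2\tau\}$ with $\mathbb E\operatorname{sign}(b)=\gamma\sigma_i$.

Given the earlier measurements of this example, the conditional mean of $\operatorname{sign}(b)$ is $\tanh(\lambda+\sigma_i\operatorname{artanh}\gamma)$, where $\lambda$ depends only on those measurements. So the two conditional probabilities of $\zeta=1$ lie in $[1/4,3/4]$ and differ by at most $4\tau\operatorname{artanh}\gamma\le4.4\tau\gamma$. Bounding the KL divergence by the $\chi^2$ divergence gives $\frac{16}3(4.4\tau\gamma)^2\le k/(2N)$.

The expected loss is separable. Each of its $k$ terms has a minimizer in $[-2\tau,2\tau]$, and the vector $u$ of these minimizers lies in $W$. Against $u$, every coordinate contributes a nonnegative excess. By (10), a coordinate of the wrong sign contributes at least $\gamma\tau^{1+v}/k$. Applying Lemma 7 to each $w_t$, the regret averaged over $\sigma$ is at least
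$$\frac T4\gamma\tau^{1+v}=\frac{T\tau^v}{64}\sqrt{\frac kN}\ge\frac T{512}\sqrt{\frac{k^{1-v}}N}.$$

(c) Use only the first coordinate, and set $\tau=1/(8h\sqrt M)$. Consider the points $4\tau(l-h/2)$, $l=0,\dots,h$, with weights $2^{1-h}\binom hl$. The even indices define one distribution of $b$, and the odd indices define its mirror image. Both satisfy $2\tau\le|b|\le1/(4\sqrt M)$. Their moments of order less than $h$ agree, because the $h$-th finite difference annihilates polynomials of lower degree.

The identity $\sum_{l\le s}(-1)^l\binom hl=(-1)^s\binom{h-1}s$ shows that the two values of $\mathbb E\operatorname{sign}(b)$ are $\pm\gamma$, where
$$\gamma=2^{1-h}\binom{h-1}{(h-1)/2}\ge\frac1{2\sqrt h}.$$

Give the learner all $M$ measurements of every example. Their density relative to uniform signs is $\mathbb E_b\prod_{l\le M}(1+2b\zeta_l)$. Expand the difference of the two densities in monomials of $\zeta$. A coefficient of degree $s$ vanishes if $s<h$, and has magnitude at most $2(4M)^{-s/2}$ otherwise. By Parseval's identity, the total variation distance in one round is at most
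$$\Big(\sum_{s\ge h}\binom Ms(4M)^{-s}\Big)^{1/2}\le2^{1-h},$$
and it is zero if $h>M$. Over $T$ rounds it is therefore at most $1/2$.

So each $w_t^{(1)}$ has the wrong sign with probability at least $1/4$, averaged over the two environments. Compare with a minimizer of the expected loss, which can be taken in $[-1/4,1/4]$. By (10), the average regret is at least $T\gamma\tau^{1+v}/4$, which implies (c). ∎

*Proof of Theorem 1.* The lower bound follows from Theorem 4, since $h\le2\iota$ and $k\ge\frac12\min\{d,\sqrt N\}$.

For the upper bound, replace $N$ by $\min\{N,Td^{1-v},T^2\}$. If this changes $N$, the new middle term of $\mathcal R$ is at most $\sqrt T$, so $\mathcal R$ at most doubles. Let $K_M$ be the largest integer with $2^{K_M+1}-1\le M$, with $K_\infty=\infty$. Then $2^{K_M}\ge M/4$.

Suppose first that $d^2\le N$ and $K_M>j_0$. Run Algorithm 2 with $K=\min\{K_M,\lceil\log_2(N/d)\rceil+1\}$. Theorem 3 applies, and $m_K\ge\min\{M/4,N/d\}$. Since $(d/N)^{(1+v)/2}\le\sqrt{d^{1-v}/N}$, we have $T\beta=O(\mathcal R)$.

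Otherwise, run Algorithm 1 with $K=\min\{K_M,\lceil\log_2\sqrt N\rceil\}$. Then $m_K\le2\min\{d,\sqrt N\}$. Either $m_K\ge M/4$, or $m_K\ge\sqrt N$ and hence $m_K^{-(1+v)/2}\le\sqrt{m_K^{1-v}/N}$. In both cases Theorem 2 gives regret $O(\iota^{3/2}\mathcal R)$. ∎

## 5. Applications

**Classification with noisy features.** Theorem 4 uses label noise. The same rate holds for the hinge loss with clean labels and noisy features. We scale the margin to $1/4$, so that the kink can be reached from the interior of $W$.

**Corollary 5.** *Let $d\ge2$, $M=\infty$ and $f_t(w)=\max\{0,\frac14-b_t\langle x_t,w\rangle\}$. Suppose the labels $b_t\in\{\pm1\}$ are observed exactly, and the unbiased copies $\tilde x$ of $x_t$ satisfy $\|\tilde x\|\le1$ and $\|\tilde x-x_t\|\le1$. Then the minimax regret is*
$$\widetilde\Theta\big(\sqrt T+T\min\{\sqrt{d/N},\,N^{-1/4}\}\big),$$
*and it is attained in polynomial time.*

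*Proof.* The upper bound is Theorem 1 with $v=0$, for which $\psi$ is explicit. The examples $x_t=\pm e_1/4$ have linear loss on $W$, which gives the lower bound $\Omega(\sqrt T)$.

For the other term, number the coordinates from 0. Let $k=\min\{d-1,\lfloor\sqrt N\rfloor\}$ and $\Delta=\frac1{16}\sqrt{k/N}$. All labels are $+1$, and the examples are drawn as follows.

- With probability $0.6$, $x=e_0/2$, without noise.
- With probability $0.3$, $x=-e_0/2$, without noise.
- With probability $0.1$, $x=(\frac12-\varsigma\Delta\sigma_i)e_0+\frac\varsigma2e_i$, where $i\in\{1,\dots,k\}$ and $\varsigma\in\{\pm1\}$ are uniform and revealed. A measurement replaces coordinate 0 by an unbiased value in $\{1/4,3/4\}$.

The divergence per measurement is at most $\frac{16}3(4\Delta)^2\le k/(2N)$, so Lemma 7 applies.

The first two kinds of example contribute at least $0.15+0.15|w^{(0)}-\frac12|$ to the expected loss, with equality at $w^{(0)}=\frac12$. The contribution of the third kind is $0.1$-Lipschitz in $w^{(0)}$. So the expected loss at $w$ is at least its value with $w^{(0)}$ replaced by $\frac12$, namely
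$$0.15+\frac1{40k}\sum_{i=1}^k|w^{(i)}-\Delta\sigma_i|.$$
The point $(\frac12,\Delta\sigma,0,\dots,0)\in W$ has expected loss $0.15$. Lemma 7 gives regret at least $T\Delta/160$. ∎

**Conditional stochastic optimization.** Suppose the contexts $(\phi_t,\mathcal D_t)$ are i.i.d. The goal is to minimize $P(w)=\mathbb E f_t(w)$ over $W$.

**Corollary 6.** *Under Assumption 1, a point with expected excess risk at most $\epsilon$ can be found from $\widetilde O(\epsilon^{-2})$ contexts and an expected number*
$$\widetilde O\big(\min\{d^{1-v}\epsilon^{-2},\ \epsilon^{-4/(1+v)}\}\big)$$
*of measurements. The running time is polynomial in the sense of Theorem 3. For $\epsilon$ below an absolute constant, this number of measurements is necessary up to logarithmic factors, even for algorithms that use more contexts or revisit them.*

*Proof.* By convexity, $\bar w=\frac1T\sum_tw_t$ satisfies $\mathbb EP(\bar w)-\min_WP\le\mathrm{Reg}/T$. Theorem 1 with $M=\infty$ gives the upper bound.

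The proof of Theorem 4(b) applies to any output $\hat w$, and its bound on the divergence per measurement does not depend on the order of the measurements. It shows that $\epsilon\ge\frac1{512}\sqrt{k^{1-v}/N}$, which is the lower bound. ∎

## 6. Conclusion

We have determined, up to logarithmic factors, the minimax regret of online learning from repeated noisy measurements, for loss classes ranging from Lipschitz to smooth. Non-smooth losses admit $\widetilde O(\sqrt{dT})$ regret in polynomial time with one measurement per round on average, provided that a few examples can be measured many times. The same estimator gives the optimal sample complexity of convex conditional stochastic optimization. The exact logarithmic factors remain open, as does the question of whether log-concave sampling can be replaced by a cheaper update.

## References

- J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
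- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Functional Analysis*, 1976.
- S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. *NeurIPS*, 2016.
- N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data with kernels. *COLT*, 2010. Journal version: Online learning of noisy data, *IEEE Trans. Information Theory*, 2011.
- M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.
- M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification*, 2019.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
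- E. Hazan and T. Koren. Linear regression with limited observation. *ICML*, 2012.
- Y. Hu, X. Chen and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM J. Optimization*, 2020a.
- Y. Hu, S. Zhang, X. Chen and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020b.
- Y. Hu, X. Chen and N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
- A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *JMLR*, 2002.
- G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming*, 2021.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
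- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- D. Sinha and S. Chakrabarty. Multilevel Monte Carlo in sample average approximation: convergence, complexity and application. arXiv preprint, 2024.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- B. Wang and T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. *ICML*, 2025.
- Y. Yan, Y. Xu, Q. Lin, L. Zhang and T. Yang. Stochastic primal-dual algorithms with faster convergence than $O(1/\sqrt T)$ for problems without bilinear structure. arXiv:1904.10112, 2019.

## Appendix A. Proofs of Lemmas 2 and 3

*Lemma 2.* (a) We have $c=\ell_t(w_t)$. If the measurements are affine, then $z=\ell_t$. Otherwise, averaging the subgradient inequality gives $z(w)\le\ell_t(w)$ coordinatewise, and $\phi$ is nondecreasing.

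(b) Let $\varepsilon=z_K(w)-z(w)$. It has mean zero and $\mathbb E\|\varepsilon\|^2\le25/m_K$. By convexity and the Hölder condition,
$$\phi(a+\varepsilon)\le\phi(a)+\langle\nabla\phi(a+\varepsilon),\varepsilon\rangle\le\phi(a)+\langle\nabla\phi(a),\varepsilon\rangle+2\|\varepsilon\|^{1+v}.$$
Take expectations and use $2(25/m_K)^{(1+v)/2}\le\beta$.

(c) The difference equals $J_j^\top(\nabla\phi(c_j)-y)+(J_j-J)^\top y$, and $\|J_j\|\le1$. ∎

*Lemma 3.* Let $\chi=\phi-\langle\bar y,\cdot\rangle$. This function is convex, 2-Lipschitz and minimized at $c_{j_0}$. So its infimal convolution $\psi$ with $\kappa\|\cdot\|$ is finite and convex. Formula (5) writes $\psi$ as an infimum of 2-Lipschitz functions. The equivalent formula $\psi(a)=\inf_{a'}\{\chi(a')+\kappa\|a-a'\|\}$ writes it as an infimum of $\kappa$-Lipschitz functions.

(a) Taking $s=0$ in (5) gives $\psi\le\chi$. The vector $y-\bar y$ is a subgradient of $\chi$ at $c$. If its norm is at most $\kappa$, then $\chi(c+s)+\kappa\|s\|\ge\chi(c)$ for all $s$, so $\psi(c)=\chi(c)$.

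(b) Batch $K$ is independent of $\bar y$. For each fixed $s$, Lemma 2(b) gives
$$\mathbb E\psi(z_K(w))\le\mathbb E\chi(z_K(w)+s)+\kappa\|s\|\le\chi(z(w)+s)+\kappa\|s\|+\beta .$$
Take the infimum over $s$. ∎

## Appendix B. Proof of Lemma 4

Averaging over $L$ makes the sum in $G_t$ telescope. Since $j_*>j_0$, equations (6) and (7) give
$$\mathbb E_LF_t(u)=\langle g_{j_*},u-w_t\rangle+r_{j_*}(u)=\langle\bar y,J_{j_0+1}(u-w_t)\rangle+\psi(z_{j_*}(u))-\psi(c_{j_*}).$$
The matrix $J_{j_0+1}$ is independent of $\bar y$ and has mean $J$. Hence $\mathbb EF_t(u)=\mathbb EA+\mathbb ED_{j_*}$, where
$$A=\langle\bar y,z(u)-c\rangle+\psi(z(u))-\psi(c),$$
$$D_j=\big[\psi(z_j(u))-\psi(c_j)\big]-\big[\psi(z(u))-\psi(c)\big].$$

On $\mathcal E$, inequality (8), Lemma 3(a) and Lemma 2(a) give
$$A\le\phi(z(u))-\phi(c)\le f(u)-f(w_t).$$
Off $\mathcal E$, we have $A\le6\le f(u)-f(w_t)+8$.

Since $\psi$ is 2-Lipschitz, $|D_j|\le8$ always. Since it is $\kappa$-Lipschitz, $|D_j|\le2\kappa\rho_j$ on $\mathcal E$. Therefore
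$$\mathbb E[D_{j_*}\mathbf 1\{j_*<K\}]\le\mathbb E\Gamma+8\Pr(\mathcal E^c).$$

Finally, batch $K$ is independent of the pair consisting of $\psi$ and the event $\{j_*=K\}$. Lemma 3(b), together with Jensen's inequality for $\psi(c_K)$, gives $\mathbb E[D_K\mathbf 1\{j_*=K\}]\le\beta$. Adding the three bounds proves the lemma. ∎

## Appendix C. Proof of Lemma 5

We first show that, on $\mathcal E$,
$$\|g_j-g_{j-1}\|_\Sigma\le400\kappa\rho_j\qquad(0\le j\le j_*). \tag{11}$$
Note that $\kappa\rho_j=128\,\iota\,d^{-v/2}m_j^{-1/2}$ and $\rho_{j-1}=\sqrt2\rho_j$.

*Levels $j\le j_0+1$.* For $j\le j_0$, Lemma 2(c) gives
$$\|g_j-J^\top y\|\le2\rho_j^v+\rho_j\le24\sqrt\iota\,m_j^{-v/2}.$$
Since $m_j\le2d$,
$$\|g_j-J^\top y\|_\Sigma\le24\sqrt\iota\,d^{-v/2}m_j^{-1/2}(m_j/d)^{(1-v)/2}\le\kappa\rho_j .$$
For $j=j_0+1$, we have
$$g_j-J^\top y=J_j^\top(\bar y-y)+(J_j-J)^\top y+J_j^\top\nabla\psi(c_j).$$
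By (8), its norm is at most $2\kappa+\rho_j\le3\kappa$. Since $m_j\le4d$, its $\Sigma$-norm is at most $3\kappa/\sqrt d\le\kappa\rho_j$.

The triangle inequality now gives (11) for $1\le j\le j_0+1$. For $j=0$, use $\|g_0\|_\Sigma\le d^{-1/2}\le\kappa\rho_0$.

*Levels $j_0+2\le j\le j_*$.* The test did not stop at level $j-1$, so $p_t\{r_{j-1}\ge\theta_{j-1}\}\le0.12$. By the definition of $\mathcal E$, there is a set of $p_t$-mass at least $0.84$ on which
$$r_{j-1}(w)<\theta_{j-1},\qquad\|z_j(w)-z(w)\|\le\rho_j,\qquad\|z_{j-1}(w)-z(w)\|\le\rho_{j-1}.$$
On this set, (6), (7) and $r_j\ge0$ give
$$\begin{aligned}\langle g_j-g_{j-1},w-w_t\rangle&=\big[\psi(z_j(w))-\psi(z_{j-1}(w))\big]-\big[\psi(c_j)-\psi(c_{j-1})\big]-r_j(w)+r_{j-1}(w)\\&\le2\kappa(\rho_j+\rho_{j-1})+\theta_{j-1}\le76\kappa\rho_j .\end{aligned}$$
We also have $\|g_j-g_{j-1}\|\le2\kappa$ and $\|w_t-\mu\|\le1/T\le\rho_j$. So, for $w\sim p_t$, the variable $X=\langle g_j-g_{j-1},w-\mu\rangle$ exceeds $80\kappa\rho_j$ with probability at most $0.16$.

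This variable is log-concave and centered, with standard deviation $s=\|g_j-g_{j-1}\|_\Sigma$. If $s>0$, Lemma 1(b) gives
$$0.16\ge\Pr(X>80\kappa\rho_j)\ge\frac1e-\frac{80\kappa\rho_j}s .$$
Hence $s\le400\kappa\rho_j$, which proves (11).

*Conversion to $q_j$.* If $q_j=N/(\iota Tm_j)$, then
$$\kappa\rho_j=\nu\sqrt{q_j}/512, \tag{12}$$
and (11) gives the lemma. Otherwise $q_j=1$. In that case $\|g_j-g_{j-1}\|_\Sigma\le6/\sqrt d\le\nu$, because $N\le Td^{1-v}$. ∎

## Appendix D. Proof of Lemma 6

For $j\ge j_0$, we have $N/(\iota Tm_j)\le d^{1-v}/d\le1$. So (12) holds for these $j$, and $\theta_j\le\nu\sqrt{q_j}$. Also $q_K\ge d/(4\iota T)$, which gives
$$\eta\nu/\sqrt{q_j}\le1/(4\iota)\qquad\text{for all }j\le K. \tag{13}$$

Condition on the batches and tests, and suppose that $\mathcal E$ holds. By Lemma 5,
$$\|G_t\|_\Sigma\le\nu\sum_{j=0}^K\mathbf 1\{L\ge j\}\,q_j^{-1/2}.$$
Inequality (13) and Minkowski's inequality give, respectively,
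$$\eta\|G_t\|_\Sigma\le1/4\qquad\text{and}\qquad \mathbb E_L\|G_t\|_\Sigma^2\le\iota^2\nu^2 .$$

Let $\lambda=\mathbf 1\{L\ge j_*\}/q_{j_*}$ and $\tilde r=\min\{r_{j_*},\theta_{j_*}\}$. By (13), $0\le2\eta\lambda\tilde r\le1$. We have
$$F_t(w)\ge\langle G_t,\mu-w_t\rangle+\langle G_t,w-\mu\rangle+\lambda\tilde r(w).$$
The Cauchy–Schwarz inequality therefore gives
$$H_t\ge\langle G_t,\mu-w_t\rangle-\frac1{2\eta}\ln\int e^{-2\eta\langle G_t,w-\mu\rangle}dp_t-\frac1{2\eta}\ln\int e^{-2\eta\lambda\tilde r}dp_t .$$
Apply (4) to the first integral. For the second, use $e^{-s}\le1-s/2$ on $[0,1]$. This yields
$$H_t\ge\langle G_t,\mu-w_t\rangle-12\eta\|G_t\|_\Sigma^2+\frac\lambda2\int\tilde r\,dp_t .$$

If $j_*<K$, the test stopped at level $j_*$, so $p_t\{r_{j_*}\ge\theta_{j_*}\}\ge0.08$. Then
$$\frac12\int\tilde r\,dp_t\ge0.04\,\theta_{j_*}=2\kappa\rho_{j_*}=\Gamma.$$
If $j_*=K$, then $\Gamma=0$ and $\frac12\int\tilde r\,dp_t\ge\Gamma$ holds trivially. Since $\mathbb E_L\lambda=1$ and $\mathbb E_LG_t=g_{j_*}$ has norm at most 3,
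$$\mathbb E_LH_t\ge\Gamma-12\eta\iota^2\nu^2-3/T\qquad\text{on }\mathcal E.$$

Off $\mathcal E$, we use $H_t\ge\min_WF_t\ge-2\|G_t\|$ and $\mathbb E_L\|G_t\|\le6\iota$. Taking expectations over the batches and tests proves the lemma. ∎

## Appendix E. Proof of Lemma 7

Let $\mathbb P_\sigma$ be the law of the transcript, including the learner's randomness. Let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped, and let $N_i$ count the measurements of type $i$. The chain rule, applied to truncated transcripts and passed to the limit, gives
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\frac k{2N}\,\mathbb E_\sigma N_i .$$
Since $\sum_i\mathbb E_\sigma N_i\le N$, Pinsker's and Jensen's inequalities give
$$\frac1k\sum_{i=1}^k\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\le\Big(\frac1{2k}\cdot\frac k{2N}\cdot N\Big)^{1/2}=\frac12 .$$
For every $\sigma$ and $i$,
$$\mathbb P_\sigma(\sigma_i\hat w^{(i)}\le0)+\mathbb P_{\sigma^i}(\sigma_i\hat w^{(i)}\ge0)\ge1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i}).$$
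The two terms on the left have the same average over $\sigma$. Averaging over $\sigma$ and $i$ proves the lemma. ∎
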